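# A SUPPORTING-LINE PROOF FOR THE STOCHASTIC CASH BALANCE PROBLEM WITH FIXED COSTS

Claude

*Autonomous unpublished manuscript*

In the stochastic cash balance problem, a firm facing demand of either sign may raise or lower its inventory in each period, paying a fixed cost ($K$ or $Q$) and a proportional cost. Consider the finite-horizon model with independent demands, convex and sufficiently steep expected holding and penalty costs, and a unit refund no larger than the unit ordering cost. Chen and Simchi-Levi proved that its cost-to-go functions are $(K,Q)$-convex and that an optimal policy is described by five regions. We give a short, self-contained proof of their theorem. A single supporting line, together with a strengthened triangle inequality for the fixed costs, replaces their case analysis and handles orders and returns at once.

## 1. INTRODUCTION

A firm whose cash balance moves randomly up and down must decide when to pay for a correction. Too high a balance incurs holding costs, too low a balance incurs penalties, and each correction carries a transaction cost. The same model describes an inventory with customer returns, so we call an upward correction an *order* and a downward one a *return*.

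Eppen and Fama [3] and Whisler [11] treated the problem without fixed costs. Girgis [6] allowed a fixed cost in one direction, where the $K$-convexity of Scarf [9] applies. With fixed costs in both directions, Neave [7] showed that a two-sided $(s,S)$ policy can fail to be optimal. Chen and Simchi-Levi [2] analyzed this case using their symmetric $K$-convexity [1] and the $(K,Q)$-convexity that Ye and Duenyas [12] had introduced for a capacity model.

Most of the work in [2] goes into showing that one step of the dynamic program preserves $(K,Q)$-convexity. The authors first prove a lemma on one-directional adjustments in seven cases. They then use the form of the optimal policy, in three further subcases, to treat pairs of states at which the firm moves in opposite directions. The policy itself rests on properties quoted from [12].

Two other papers are close to this one. Semple [10] showed that a weaker property suffices for the general structure of the policy in [12]. His analysis is built on the stability of that property under linear interpolation and certain linear extensions, and its conclusion is the weaker property rather than $(K,Q)$-convexity. Federgruen, Liu, and Lu [4] obtained five-region policies under capacity limits through another generalized convexity. We have not consulted the full texts of [4, 10, 12], and we use no result from them.

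In this article, we prove the theorem of [2], under its assumptions (Assumption 1 below), by a different argument. At a given state we choose one supporting line whose slope lies between the two proportional cost rates. That line survives any transaction, whatever its direction or destination. Moreover, each transaction leaves a surplus of $\min\{K,Q\}$, which is exactly what $(K,Q)$-convexity requires. The argument needs no thresholds, no continuity, and no comparison of $K$ with $Q$. The policy then follows from two uses of one inequality.

The ingredients have precedents. The slope is chosen as in the textbook construction of a subgradient, and a one-sided tangent inequality is Scarf's original definition of $K$-convexity. The ordinary triangle inequality for setup costs is familiar in this area (see, e.g., Gallego and Sethi [5]). The observation that less than $(K,Q)$-convexity suffices for the policy is Semple's. What we have not seen before is the argument of Lemma 2.

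Section 2 sets up the model and proves that lemma. Section 3 derives the main results, and Section 4 contains some remarks. A routine continuity and growth check is in the Appendix.

## 2. MODEL

Let $n$ denote the number of periods remaining. The firm observes its inventory level $x$ and moves it to a level $y$ at cost

$$c(y,x)=\kappa(y-x)+v(y-x),$$

where

$$\kappa(z)=\begin{cases}K&\text{if } z>0\\ 0&\text{if } z=0\\ Q&\text{if } z<0,\end{cases}\qquad\qquad v(z)=\begin{cases}kz&\text{if } z\ge 0\\ -qz&\text{if } z\le 0.\end{cases}$$

Here $K,Q\ge0$ and $k+q\ge0$; either $k$ or $q$ may be negative. A demand $\xi_n$ of arbitrary sign then occurs, independently across periods, and the expected holding and penalty cost is $L_n(y)$. With discount factor $\gamma\in(0,1]$ and $C_0=0$, the dynamic program is

$$H_n(y)=L_n(y)+\gamma E\{C_{n-1}(y-\xi_n)\},\qquad C_n(x)=\min_y\{c(y,x)+H_n(y)\}.\tag{1}$$

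We write $y_n(x)$ for a minimizer, and set

$$G_n(x)=H_n(x)+kx,\qquad F_n(x)=H_n(x)-qx.$$

**ASSUMPTION 1:** *Each $L_n$ is finite and convex, tends to $\infty$ as $|x|\to\infty$, and has a chord of slope less than $-k$ and a chord of slope greater than $q$. The expectations in (1) are finite.*

The first sentence is the assumption of [2]. The second, which [2] also needs, only says that (1) makes sense; it holds whenever $E|\xi_n|<\infty$ for all $n$. Continuity of $C_n$ is assumed in [2], and we verify it in the Appendix as part of the following lemma.

**LEMMA 1:** *Under Assumption 1, the functions $H_n$ and $C_n$ are finite and continuous, the minimum in (1) is attained, and $G_n(x),F_n(x)\to\infty$ as $|x|\to\infty$.*

Put $m=\min\{K,Q\}$. We need two facts about the transaction cost:

$$v(z)\ge -pz\qquad\text{for all } z \text{ and all } p\in[-k,q],\tag{2}$$

$$\kappa(a)+\kappa(b)\ge\kappa(a+b)+m\qquad\text{for all } a,b\ne0.\tag{3}$$

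The first is immediate. For the second, $a+b$ is either zero or has the sign of one of $a,b$. So one term on the left is at least $\kappa(a+b)$, and the other is at least $m$. In words, making a move in two steps wastes a fixed cost.

**DEFINITION 2.1** (Ye and Duenyas [12]): *A function $f:\mathbb R\to\mathbb R$ is $(K,Q)$-convex if, whenever $x_0\le x_1$, $\lambda\in[0,1]$, and $x=(1-\lambda)x_0+\lambda x_1$,*

$$f(x)\le(1-\lambda)[f(x_0)+Q]+\lambda[f(x_1)+K]-\min\{\lambda,1-\lambda\}\,m.\tag{4}$$

*A $(K,K)$-convex function is called symmetric $K$-convex.*

This is the usual convexity inequality with the nonnegative allowance $(1-\lambda)Q+\lambda K-\min\{\lambda,1-\lambda\}m$. Hence it needs checking only when $x_0<x<x_1$. It is preserved by taking expectations of translates, by multiplying by $\gamma\in(0,1]$, and by adding a convex function. It also implies

$$f(x)\le\max\{f(a)+Q,\ f(b)+K\}\qquad\text{for } a\le x\le b,\tag{5}$$

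a two-sided analogue of the quasi-$K$-convexity of Porteus [8].

The next lemma is the heart of the proof.

**LEMMA 2:** *If $f$ is $(K,Q)$-convex and $g(x)=\inf_y\{c(y,x)+f(y)\}$ is finite for every $x$, then $g$ is $(K,Q)$-convex.*

**PROOF:** Note that $g\le f$. Fix $x$. We first find a slope $p\in[-k,q]$ such that

$$f(y)+\kappa(y-x)\ge g(x)+p(y-x)\qquad\text{for all } y.\tag{6}$$

For $y\neq x$, let

$$\sigma(y)=\frac{f(y)+\kappa(y-x)-g(x)}{y-x},$$

and take any $a<x<b$. The definition of $g(x)$ gives $\sigma(a)\le q$ and $\sigma(b)\ge-k$. By $g(x)\le f(x)$ and (4) without its last term, $g(x)$ lies on or below the chord from $(a,f(a)+Q)$ to $(b,f(b)+K)$; that is, $\sigma(a)\le\sigma(b)$. Since also $-k\le q$, the number

$$p=\max\Big\{-k,\ \sup_{a<x}\sigma(a)\Big\}$$

lies in $[-k,q]$ and satisfies $\sigma(a)\le p\le\sigma(b)$ for all $a<x<b$. This proves (6).

Now let $z\ne x$, and consider a move from $z$ to any $y\ne z$. By (2) and (3), and then (6),

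$$\begin{aligned}c(y,z)+f(y)+\kappa(z-x)&\ge f(y)+\kappa(y-x)+m-p(y-z)\\&\ge g(x)+p(z-x)+m.\end{aligned}$$

If $g(z)<f(z)$, take the infimum over $y\neq z$. If $g(z)=f(z)$, use (6) at $y=z$. We obtain

$$g(z)+\kappa(z-x)\ \ge\ g(x)+p(z-x)+m\,\mathbf 1\{g(z)<f(z)\}.\tag{7}$$

Finally, let $x=(1-\lambda)x_0+\lambda x_1$ with $x_0<x<x_1$. If $g=f$ at both $x_0$ and $x_1$, then $g$ inherits (4) from $f$, because $g(x)\le f(x)$. Otherwise, add (7) at $z=x_0$ and $z=x_1$ with weights $1-\lambda$ and $\lambda$. The terms in $p$ cancel, and $m$ appears with weight at least $\min\{\lambda,1-\lambda\}$. This is (4) for $g$. ∎

## 3. MAIN RESULTS

Assumption 1 is in force throughout this section. Reversing the signs of inventory and demand exchanges $(K,k)$ with $(Q,q)$ and $G_n$ with $F_n$. It preserves Assumption 1 and turns $(K,Q)$-convexity into $(Q,K)$-convexity. We therefore take $K\ge Q$; the results for $K<Q$ are the mirror images.

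We use the thresholds of [2]. Let $T_n$ minimize $G_n$ and let $U_n$ minimize $F_n$, with $T_n=U_n$ if $k+q=0$. Define

$$\begin{aligned}t_n&=\min\{x\mid G_n(x)=G_n(T_n)+K\},&\quad t_n'&=\min\{x\mid G_n(x)=G_n(T_n)+K-Q\},\\ u_n&=\max\{x\mid F_n(x)=F_n(U_n)+Q\},&\quad u_n'&=\min\{x\mid F_n(x)=F_n(U_n)+K-Q\}.\end{aligned}$$

We drop the index $n$ in the proofs. By Lemma 1 and the intermediate value theorem, these points exist, $t\le t'\le T$, and $u'\le U\le u$. For the same reason, $G$ exceeds the defining level to the left of $t$ and of $t'$, while $F$ exceeds the defining level to the left of $u'$ and to the right of $u$.

**LEMMA 3:** *$T_n\le U_n$ and $t_n'\le u_n'$.*

**PROOF:** For $y<T$,

$$F(y)-F(T)=G(y)-G(T)+(k+q)(T-y)\ge G(y)-G(T)\ge0.\tag{8}$$

If $k+q>0$, the first inequality is strict, so $U\ge T$. If $k+q=0$, then $U=T$ by choice. For $y<t'$, (8) gives $F(y)-F(U)\ge G(y)-G(T)>K-Q$, so $u'\ge t'$. ∎

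### 3.1. $K\ge Q$

**THEOREM 3.1:** *Suppose that Assumption 1 holds and $K\ge Q$. For every $n\ge1$, the functions $C_n$ and $H_n$ are $(K,Q)$-convex, and an optimal decision can be chosen with*

$$y_n(x)\ \begin{cases}=T_n&\text{if } x\le t_n\\ \in\{x,T_n\}&\text{if } t_n<x<t_n'\\ =x&\text{if } t_n'\le x<u_n'\\ \in[u_n',x]&\text{if } u_n'\le x<u_n\\ =U_n&\text{if } x\ge u_n.\end{cases}\tag{9}$$

Theorem 3.1 of [2] has $[t_n',x]$ in the fourth line. By Lemma 3, our interval is contained in theirs. If $Q=0$, two lines can both apply at $x=t_n=t_n'$, and then both are optimal.

**PROOF:** The function $C_0=0$ is $(K,Q)$-convex. If $C_{n-1}$ is $(K,Q)$-convex, then so is $H_n$ by the remarks after Definition 2.1, and so is $C_n$ by Lemma 2. This proves the first assertion. It follows that $G$ and $F$ are $(K,Q)$-convex too.

Compared with staying at $x$, ordering up to $y$ changes the cost by $K+G(y)-G(x)$, and returning down to $y$ changes it by $Q+F(y)-F(x)$. Call a move *profitable* if this change is negative. We make three observations.

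**(A)** *If $x\le T$, moving to $T$ is at least as good as any order; if $x\le t$, it is also at least as good as staying. If $x\ge U$, moving to $U$ is at least as good as any return; if $x\ge u$, it is also at least as good as staying.* This is immediate from the definitions of the thresholds.

**(B)** *No order is profitable from $x\ge t'$.* Indeed, $G(t')+Q=G(T)+K$, so for $y>x$, (5) gives

$$G(x)\le\max\{G(t')+Q,\ G(y)+K\}=G(y)+K.$$

**(C)** *No return to a level $y<u'$ is profitable from $x\le U$.* Indeed, $F(y)+Q>F(U)+K$, so for $y<x\le U$, (5) gives

$$F(x)\le\max\{F(y)+Q,\ F(U)+K\}=F(y)+Q.$$

If $x\le t'$, then $x\le u'$ and $x\le T$. So (C) rules out returns, and (A) gives the first two lines of (9).

If $x\ge t'$, then (B) rules out orders. For $x\le U$, (C) leaves only $x$ and the levels in $[u',x]$. For $x\ge U$, (A) leaves only $x$ and $U$, with $U$ optimal once $x\ge u$. This gives the last three lines. ∎

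The proof also yields two refinements noted in [2]. For $x\ge U_n$ one can take $y_n(x)\in\{x,U_n\}$. For $x\ge T_n$ one can take $y_n(x)\ge T_n$, because by (8) a return below $T_n$ is no better than moving to $T_n$.

### 3.2. $K=Q$

**THEOREM 3.2:** *Suppose that Assumption 1 holds and $K=Q$. For every $n\ge1$, the functions $C_n$ and $H_n$ are symmetric $K$-convex, and an optimal decision can be chosen with*

$$y_n(x)\ \begin{cases}=T_n&\text{if } x\le t_n\\ \in\{x,T_n\}&\text{if } t_n<x<(t_n+T_n)/2\\ =x&\text{if } (t_n+T_n)/2\le x\le(U_n+u_n)/2\\ \in\{x,U_n\}&\text{if } (U_n+u_n)/2<x<u_n\\ =U_n&\text{if } x\ge u_n.\end{cases}\tag{10}$$

**PROOF:** The convexity assertion is part of Theorem 3.1. For the policy we add one observation, as in [2], which is valid for all $K\ge Q$.

**(D)** *No order is profitable from $x\ge(t+T)/2$.* By (B), we may assume that $x<T$. Then $x=(1-\lambda)t+\lambda T$ with $\lambda\ge1/2$, and (4) gives

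$$G(x)\le(1-\lambda)[G(T)+K+Q]+\lambda[G(T)+K]-(1-\lambda)Q=G(T)+K.$$

Since $T$ minimizes $G$, this proves (D).

When $K=Q$, the mirror image of (D) also holds: no return is profitable from $x\le(U+u)/2$. Since $(t+T)/2\le T\le U\le(U+u)/2$, these two statements and (A) give (10). ∎

Because (D) holds for all $K\ge Q$, the threshold $t_n'$ in (9) can be replaced by $\min\{t_n',(t_n+T_n)/2\}$. This is the remaining refinement in [2].

## 4. CONCLUDING REMARKS

The proof explains the last term of (4). In (7), an endpoint at which the firm transacts contributes a surplus $m$. If either endpoint transacts, the surplus is collected with weight at least $\min\{\lambda,1-\lambda\}$. If neither does, the inequality is inherited.

Lemma 2 also holds in two other forms, with the same proof. First, $\mathbb R$ can be replaced by any subset, such as an interval or the integers, provided that states, decisions, and the three points in (4) are all restricted to that subset. Second, $m$ can be replaced by $0$ throughout, so inequality (4) without its last term is preserved as well. That weaker inequality already gives (5), and hence (9). In deriving the policy, we used the last term only for the midpoint bound (D).

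## APPENDIX

**PROOF OF LEMMA 1:** Let $w(x)=v(-x)=\max\{-kx,qx\}$. We prove the lemma by induction on $n\ge1$, together with the statement that $C_n-w$ is bounded.

By Assumption 1, $L_n$ is continuous, and the possibly infinite limits $\ell_\pm=\lim_{x\to\pm\infty}L_n(x)/x$ satisfy $\ell_+>\max\{q,0\}$ and $\ell_-<\min\{-k,0\}$. We claim that $H_n$ is continuous and

$$\lim_{x\to\infty}H_n(x)/x>q,\qquad\lim_{x\to-\infty}H_n(x)/x<-k.\tag{11}$$

For $n=1$ this holds because $H_1=L_1$. For $n>1$, the function $C_{n-1}$ is continuous and within a constant of the Lipschitz function $w$. Hence there is a constant $M$ such that

$$|C_{n-1}(x-\xi)-C_{n-1}(-\xi)|\le M(1+|x|)\qquad\text{for all } x,\xi.$$

By dominated convergence, $H_n$ is continuous and the limits in (11) are $\ell_++\gamma q$ and $\ell_--\gamma k$. The claim follows because $0<\gamma\le1$.

Since $-k\le q$, (11) shows that $G_n$ and $F_n$ tend to $\infty$ in both directions. Thus the minima in

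$$C_n(x)=\min\Big\{H_n(x),\ \ K-kx+\min_{y\ge x}G_n(y),\ \ Q+qx+\min_{y\le x}F_n(y)\Big\}$$

are attained and depend continuously on $x$.

Finally, use (2) with $p=-k$ and $p=q$ for a lower bound, and the decision $y=0$ for an upper bound:

$$\min\{\min G_n,\ \min F_n\}\le C_n(x)-w(x)\le\max\{K,Q\}+H_n(0).$$

This completes the induction. The bound also shows that the next expectation in (1) is finite whenever $E|\xi_{n+1}|<\infty$. ∎
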